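# Truncation Can Make Repeated Hypothesis Transfer Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hypothesis Transfer Learning algorithm of Kuzborskij and Orabona adds a truncated Regularized Least Squares correction to a source hypothesis $f'$. Its output is a bounded function, so it can serve as the next source. We ask whether this is safe when the target distribution never changes.

With a fresh sample in each round, it is not. Reset the truncation level in every round as their theorem prescribes, so that each truncation can only lower the loss. For every sample size and every small enough regularization parameter $\lambda$, there is a four-point input space in the plane on which the risk then diverges exponentially, with probability as close to one as desired. Without truncation, the risk stays bounded. A fixed level can cause divergence too.

On the positive side, take labels bounded by $B$, a fixed level $C$, and exact population fits. Any number of rounds then multiplies the source risk by at most $\kappa=\max\{1,(B+\|f'\|_\infty)/C\}$, in every dimension. The worst-case factor after $k$ rounds has order $\min\{k,\kappa\}$. With samples of size $m\ge1/\lambda$, the bound $\kappa$ holds in expectation, up to a constant, for $\min\{\sqrt{m\lambda},\,m\lambda/\kappa\}$ rounds.

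## 1. Description of the Question

Let $\mathcal X$ be a subset of the unit ball of $\mathbb R^d$, and let $\mu$ be a distribution on $\mathcal X\times[-B,B]$. Write $R_\mu(f)=\mathbb E(f(x)-y)^2$ and $\|f\|_\infty=\sup_{x\in\mathcal X}|f(x)|$.

Kuzborskij & Orabona (2013) fit Regularized Least Squares (RLS) to the residuals of a source $f'$ and return
$$f'(x)+T_C(x^\top\hat w),\qquad T_C(p)=\min\{\max\{p,-C\},C\}.$$
In their correction to that paper, taking $C\ge B+\|f'\|_\infty$ improves the bound on the second moment of the Leave-One-Out deviation from order $1/(m\lambda^3)$ to order $1/(m\lambda^{1.5})$. Such a truncation also looks free of cost, because
$$|y-f'(x)-T_C(p)|\le|y-f'(x)-p|\qquad\text{for all }x,y,p.\tag{1}$$

The source is allowed to be any bounded function, including an earlier output of the same algorithm. This is what happens when a model is updated each time a new batch arrives. Does truncation remain harmless when the algorithm is applied to its own output? To our knowledge, this question has not been studied.

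Earlier analyses of Hypothesis Transfer Learning (HTL), including that of Aghbalou & Staerman (2023), concern one round. Without truncation, repetition on one sample is iterated ridge regression, or $L_2$ boosting (Bühlmann & Yu, 2003; Kim et al., 2026). On changing samples it is a relaxed projection method, and successive projections onto finitely many hyperplanes remain bounded (Aharoni et al., 1984).

Two known failures are related to ours. Least squares fitting can make value iteration diverge (Tsitsiklis & Van Roy, 1996), and clipping can bias stochastic gradients (Koloskova et al., 2023). Neither arises from an operation that lowers the loss at every point.

We need two facts about a single RLS step. The first uses a standard invariance argument for resolvents. The second uses exchangeability in the manner of Zhang (2003) and Mourtada & Rosasco (2022).

**Lemma 1.** *Let $J(z)=\sum_j\pi_j(x_j^\top z-r_j)^2$, where $x_j\neq0$, $\pi_j\ge0$ and $\sum_j\pi_j=1$. Let $\lambda>0$.*

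*(i) The minimizer $w$ of $J(w)+\lambda\|w\|^2$ satisfies $\|w\|\le\max_j|r_j|/(2\sqrt\lambda)$.*

*(ii) Suppose that a closed convex set $K$ is mapped into itself by the orthogonal projection $\Pi_j$ onto each hyperplane $\{z:x_j^\top z=r_j\}$. If $v\in K$, then the minimizer of $J(z)+\lambda\|z-v\|^2$ lies in $K$.*

*Proof.* (i) The optimality condition gives
$$\lambda\|w\|^2=\sum_j\pi_j\,x_j^\top w\,(r_j-x_j^\top w)\le\max_j r_j^2/4 .$$

(ii) Put $\alpha_j=\pi_j\|x_j\|^2$. The optimality condition says that the minimizer is the fixed point of
$$z\mapsto\frac{\lambda v+\sum_j\alpha_j\Pi_jz}{\lambda+\sum_j\alpha_j}.$$
This map is a contraction and sends $K$ into $K$. □

From now on, norms and inner products of functions are those of $L^2(\mu)$. Let $\Sigma=\mathbb E[xx^\top]$, and define the population RLS operator
$$(Pu)(x)=x^\top(\Sigma+\lambda I)^{-1}\mathbb E[xu].$$
It is self-adjoint, and $0\preceq P\preceq I$.

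**Lemma 2.** *Let $u\in L^2(\mu)$ and $\rho=m\lambda\ge1$. Let $\hat p(x)=x^\top\hat w$ be the RLS fit to $u$ on $m$ i.i.d. examples. Then $\mathbb E\|\hat p-Pu\|^2\le4\|u\|^2/\rho$.*

*Proof.* Write $Pu=x^\top w^*$ and $e=u-Pu$. Then $\mathbb E[xe]=\lambda w^*$ and $\|e\|\le\|u\|$. The vectors $s_i=x_ie_i-\mathbb E[xe]$ are centered, with $\mathbb E\|s_i\|^2\le\|u\|^2$. Moreover,
$$\hat w-w^*=A^{-1}\sum_{i=1}^ms_i,\qquad A=\sum_{i=1}^mx_ix_i^\top+\rho I .$$

Draw one more example, indexed by $0$, and put $A_+=A+x_0x_0^\top$ and $s=\sum_{i=0}^ms_i$. By the Sherman–Morrison formula,
$$x_0^\top(\hat w-w^*)=(1+x_0^\top A^{-1}x_0)\,x_0^\top A_+^{-1}s-x_0^\top A^{-1}s_0 .$$
The factor in parentheses is at most $2$. The last term has $L^2$ norm at most $\|u\|/\rho$. By exchangeability,
$$\mathbb E(x_0^\top A_+^{-1}s)^2=\frac{\mathbb E\,s^\top A_+^{-1}(A_+-\rho I)A_+^{-1}s}{m+1}\le\frac{\mathbb E\|s\|^2}{4\rho(m+1)}\le\frac{\|u\|^2}{4\rho}.$$
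The triangle inequality gives the bound $\|u\|(\rho^{-1/2}+\rho^{-1})\le2\|u\|/\sqrt\rho$. □

## 2. Divergence and Guarantees for Repeated Transfer

We study the following procedure, with $\lambda>0$.

**Algorithm 1.** *Set $f_0=f'$. In round $k=0,1,\dots$, draw a fresh sample of $m$ i.i.d. examples from $\mu$, and compute*
$$w_k=\operatorname*{argmin}_w\ \frac1m\sum_{i=1}^m\big(w^\top x_i-y_i+f_k(x_i)\big)^2+\lambda\|w\|^2,$$
$$f_{k+1}(x)=f_k(x)+T_{C_k}(x^\top w_k).$$
*The exact version replaces the sample average by the expectation under $\mu$.*

When $\mu$ is an empirical distribution, the exact version describes the training error under repeated use of one sample.

Our main result concerns levels that satisfy the condition of Kuzborskij and Orabona in every round, with any fixed safety margin $L$.

**Theorem 1.** *Let $L\ge1$ and $C_k=L(B+\|f_k\|_\infty)$.*

*(a) Let $0<\lambda\le(200L^2)^{-2}$, $m\ge1$ and $\delta\in(0,1)$. There are a four-point input space $\mathcal X\subset\mathbb R^2$ and a distribution $\mu$ that charges all four points and has deterministic labels in $\{0,1\}$, with the following properties. For $B=1$ and $f'=0$, we have $R_\mu(f')\le\delta$, and with probability at least $1-\delta$,*
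$$\liminf_{k\to\infty}\frac1k\log R_\mu(f_k)>0 .$$
*If truncation is omitted, then $R_\mu(f_k)$ is bounded by a constant depending only on $L$, for every $k$ and every sequence of samples.*

*(b) If $d=1$ and $\mu$ has finite support, then $R_\mu(f_k)$ is bounded for every sequence of samples.*

The alternative is to choose the level once and keep it. This can fail even on the line.

**Theorem 2.** *Fix $\rho\ge1$. Let $\lambda=\rho/m$, $C_k=B=1$ and $f'=0$. For each $m\geq\rho$ there is a two-point distribution with $d=1$ such that, with probability tending to one as $m\to\infty$,*
$$R_\mu(f_k)\ge\frac{k^2}{1024\,m}\qquad\text{for all }k\ge\log_2m .$$
*If truncation is omitted, then $R_\mu(f_k)\le2$ for every $k$ and every sequence of samples.*

The remaining results limit the harm that a fixed level $C_k=C$ can do. Put
$$\kappa=\max\Big\{1,\frac{B+\|f'\|_\infty}{C}\Big\},\qquad Q_k=R_\mu(f_k)-\min_w\big\{R_\mu(f_k+x^\top w)+\lambda\|w\|^2\big\}.$$
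Thus $Q_k\ge0$ is the decrease in the regularized risk that one more untruncated exact round would achieve.

**Theorem 3.** *Consider the exact version with $C_k=C$.*

*(a) For every $d$, $\mu$, $\lambda$ and $k$,*
$$R_\mu(f_k)+(\kappa+k-1)\,Q_k\le\kappa\,R_\mu(f').\tag{2}$$
*Also $R_\mu(f_k)\le(1+\sqrt k)^2R_\mu(f')$ and $R_\mu(f_1)\le\frac43R_\mu(f')$. The sequence $f_k$ converges uniformly to a function $f_\infty$ with $\mathbb E[x(y-f_\infty(x))]=0$.*

*(b) For all integers $k\ge n\ge16$, there is a problem with $d=1$, $\kappa=n$ and a suitable $\lambda>0$ for which $R_\mu(f_k)>(n/16-1)R_\mu(f')$. The constant $4/3$ in (a) cannot be lowered.*

**Theorem 4.** *For Algorithm 1 with $C_k=C$ and $m\lambda\ge1$,*
$$\mathbb E\,R_\mu(f_k)\le\kappa\,R_\mu(f')\exp\Big(\frac{4k}{\sqrt{m\lambda}}+\frac{4k(\kappa+k)}{m\lambda}\Big).$$

### 2.1. Implications of the Results

In Theorem 1(a), inequality (1) holds in every round. Each truncation is therefore at least as good as omitting it, at every point and for every label. Yet the sequence with all the truncations diverges, and the sequence with none stays bounded.

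The reason is that linear corrections preserve the residual modulo linear functions, while truncation changes it. A truncation can lower the current loss and still enlarge the part of the residual that no linear correction can remove. Sampling noise then produces a larger correction, which is truncated in turn.

Sampling is essential here: with exact fits, (1) and $0\preceq P\preceq I$ show that the risk never increases. Two dimensions are needed for a finitely supported example, by part (b). Some upper bound on $\lambda$ is needed as well, since Lemma 1(i) shows that truncation is never active when $\lambda\ge1/(4L^2)$.

The theorem includes the regime $\lambda\ge1/m$ of the original analysis. Its exponent depends on $m$, however, and our lower bound on it is very small. Theorem 2 shows a much faster onset for a fixed level, with the risk exceeding any given constant after $\mathcal O(\sqrt m)$ rounds.

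Theorem 3 shows that the worst-case factor for exact fits, over all problems and all $\lambda$, has order $\min\{k,\kappa\}$ for $k\ge1$. If $C\ge B+\|f'\|_\infty$, then $\kappa=1$ and no iterate is worse than the source. This does not follow from (1), because the condition $C\ge B+\|f_k\|_\infty$ may fail after the first round.

The exact version is gradient descent on $\frac12\langle u,Pu\rangle$ with coordinatewise clipping, an instance of dual space preconditioning (Maddison et al., 2021). Our potential has the form familiar from ordinary gradient descent (Bansal & Gupta, 2019). The new observation is that the supremum norm of the residual grows by at most $C$ per round, which is exactly the growth that the weight in this potential can absorb.

### 2.2. Proof of Theorem 1

*Proof of (a).* Put $\theta=1/(20L)$ and $t=2\theta^2$. It suffices to treat $\lambda=t^2$. For smaller $\lambda$, multiplying all inputs by $\sqrt\lambda/t$ leaves all predictions unchanged. Take
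$$a=(1,0),\qquad b=t(\theta,-1),\qquad c=t\theta(1,-1),\qquad g=t(1,-1).$$
The label of $b$ is $1$, and the other labels are $0$.

**Step 1: the state.** Let $e_k=f_k-y$, so that $|e_k|\le C_k$ on $\mathcal X$. The points $b,c,g$ have norm at most $2t$. By Lemma 1(i), the correction is never truncated at these points.

Set $h_0=1/(t(1-\theta))$ and $v_0=(h_0,h_0)$, and define
$$v_{k+1}=v_k+w_k,\qquad h_{k+1}=h_k+w_{k,1}-T_{C_k}(w_{k,1}).$$
By induction,
$$e_k(a)=v_{k,1}-h_k,\qquad e_k(x)=x^\top v_k\quad\text{for }x\in\{b,c,g\}.$$
It follows that
$$h_k=\frac{e_k(c)/\theta-e_k(b)}{t(1-\theta)}-e_k(a).$$
By the Cauchy–Schwarz inequality, $R_\mu(f_k)$ is at least a positive constant times $h_k^2$ whenever $\mu$ charges $a,b,c$. So it suffices to show that $h_k$ grows exponentially.

Let $\pi_x$ be the frequency of $x$ in the sample of round $k$. Then $v_{k+1}$ minimizes
$$\pi_a(z_1-h_k)^2+\sum_{x\in\{b,c,g\}}\pi_x(x^\top z)^2+\lambda\|z-v_k\|^2.\tag{3}$$

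**Step 2: an invariant region.** Let
$$K=\{z:\ 0\le z_2\le\min\{z_1,1\},\ \ z_1+\theta z_2\le1+\theta\}.$$
This set is compact and convex, and it contains $0$ and $(1,1)$. In particular, $hK$ increases with $h>0$. Three projections map $K$ into itself:

- The projection onto $\{z_1=1\}$ sends $z$ to $(1,z_2)\in K$.
- The projection onto $\{z_2=\theta z_1\}$ preserves $z_1+\theta z_2$. Its image is $(s,\theta s)$ with $0\le s\le1+\theta$, which lies in $K$.
- The projection onto $\{z_2=z_1\}$ has image $(s,s)$ with $0\le 2s=z_1+z_2\le2$, which lies in $K$.

By Lemma 1(ii), $v_k\in h_kK$ implies $v_{k+1}\in h_kK$. Without truncation, $h_k=h_0$ and $v_k\in h_0K$ for all $k$. This proves the last assertion of (a).

With truncation, we claim that for every $k$,
$$v_k\in h_kK,\qquad h_{k+1}\ge h_k/2,\qquad h_{k+1}\ge h_k\ \text{ if }\pi_g=0.\tag{4}$$
Assume that $v_k\in h_kK$. Write $z=v_{k+1}$, $w=w_k$ and $C=C_k$. Since $z\in h_kK$, we have $z_1-z_2\ge0$ and $\theta z_1-z_2\le\theta(z_1-z_2)$. The first coordinate of the optimality condition for (3) therefore gives
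$$(\lambda+\pi_a)\,w_1\ge-\pi_aC-\lambda\big(\theta^2(\pi_b+\pi_c)+\pi_g\big)(z_1-z_2).\tag{5}$$
Moreover, $t(z_1-z_2)=e_k(g)+g^\top w\le2C$, so $\theta^2(z_1-z_2)\le C$. If $\pi_g=0$, then (5) yields $w_1\ge-C$.

Whenever $w_1\ge-C$, we have $h_{k+1}\ge h_k$, and hence $z\in h_{k+1}K$.

Suppose instead that $w_1<-C$. Since the coefficient in parentheses in (5) is at most $1$, we get $w_1\ge-z_1$. Also $z_1-h_{k+1}=e_k(a)-C\le0$. Thus $0\le z_2\le z_1\le h_{k+1}$, which gives $z\in h_{k+1}K$. Finally,
$$h_{k+1}=h_k+w_1+C\ge h_k-z_1\ge h_k-h_{k+1}.$$
This proves (4).

**Step 3: a sequence of samples that increases $h$.** Call a sample *pure* if it consists of $m$ copies of one point. Let $(v,h)$ be the current state, with $h\ge h_0$.

A pure $a$ sample gives $|w_1|\le|e_k(a)|$. A pure $c$ sample gives $-C_k\le w_1\le0$, by Step 2 and $c^\top v\ge0$. Neither causes truncation, so neither changes $h$. They multiply $v-(h,h)$ by the matrices
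$$I-\frac{xx^\top}{\|x\|^2+\lambda},\qquad x=a,\ c,$$
respectively. Since $a$ and $c$ are linearly independent, the product of these matrices has norm less than $1$. Since $K$ is bounded, there is an $N$, depending only on $L$, such that $N$ pairs of pure $a$ and pure $c$ samples lead to
$$\|v-(h,h)\|\le th .$$

In this state, $0.94\,h\le v_2-\theta v_1\le h$. Using $1\le th$, we have $|f_k(b)|\le1+th\le2th$, while $|f_k|\le th$ at the other three points. Hence
$$C_k\le3Lth=0.3\,\theta h .$$
A pure $b$ sample now gives
$$w_1=\frac{\theta(v_2-\theta v_1)}{2+\theta^2}\ge0.46\,\theta h .$$
So this sequence of $2N+1$ samples multiplies $h$ by at least $e^\gamma$, where $\gamma=\log(1+\theta/7)$.

**Step 4: the distribution.** Let $\mu_0$ be supported on $\{a,b,c\}$, charge all three points, and satisfy $\mu_0(b)\le\delta$. Let $\mu$ give mass $\epsilon\le1/2$ to $g$ and follow $\mu_0$ otherwise. Then $R_\mu(f')=\mu(b)\le\delta$.

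Divide the rounds into blocks of length $2N+1$. Each block equals the sequence of Step 3 with probability at least some $r>0$ that does not depend on $\epsilon$. Among the first $j$ blocks, let $n_j$ count the blocks equal to this sequence, and let $n'_j$ count the rounds whose sample contains $g$.

By Hoeffding's inequality and a union bound, there is a $j_0$, independent of $\epsilon$, such that
$$\mathbb P\big(n_j\ge rj/2\text{ for all }j\ge j_0\big)\ge1-\delta/2 .$$
Put $\eta=\min\{1/(2j_0),\,r\gamma/(4\log2)\}$. The averages $n'_j/j$ form a nonnegative reversed martingale, so Doob's inequality gives
$$\mathbb P\Big(\sup_j n'_j/j>\eta\Big)\le m(2N+1)\epsilon/\eta .$$
Choose $\epsilon>0$ so that the right side is at most $\delta/2$.

With probability at least $1-\delta$, both favorable events occur. Then $n'_j=0$ for $j\le j_0$. The quantity $\gamma n_j-n'_j\log2$ is therefore nonnegative for all $j$, and it is at least $r\gamma j/4$ for $j\ge j_0$. By (4), Step 3 and induction, at the end of block $j$ we have
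$$\log(h/h_0)\ge\gamma n_j-n'_j\log2 .$$
Within a block, $h$ falls by a factor of at most $2^{2N+1}$. Thus $h_k$ grows exponentially. □

*Proof of (b).* Residuals at $x=0$ never change. For the other support points, put $\nu_i=(y_i-f_k(x_i))/x_i$. Let $[\nu_-,\nu_+]$ be the smallest interval containing $0$ and all the $\nu_i$. The RLS solution $w$ is a convex combination of $0$ and the $\nu_i$. By symmetry, assume $0\le w\le\nu_+$.

The round replaces $\nu_i$ by $\nu_i-\min\{w,C_k/|x_i|\}$, which is at least $\nu_--w$. If point $i$ is not truncated, the new value is at most $\nu_+-w$. If it is truncated, the new value is at most $0$, because $|\nu_i|\le C_k/|x_i|$.

So $0$ and all the new values lie in $[\nu_--w,\nu_+-w]$. The length of the interval never increases, and the residuals stay bounded. □

### 2.3. Proof of Theorem 2

Let $\mu$ give mass $\mu_1$ to $(x,y)=(1,0)$ and the remaining mass to $(\sqrt\lambda,-1)$, where $(1-\mu_1)^m=3/4$. Then $1/(4m)\le\mu_1\le1/m$. Put
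$$U_k=-f_k(1),\qquad Z_k=\frac{1+f_k(\sqrt\lambda)}{\sqrt\lambda},$$
so that $U_0=0$ and $Z_0=\lambda^{-1/2}$. If $\pi$ is the frequency of the first example in round $k$, then
$$w_k=\frac{\pi U_k-(1-\pi)\lambda Z_k}{\pi+(2-\pi)\lambda},\qquad U_{k+1}=U_k-T_1(w_k),\qquad Z_{k+1}=Z_k+T_{\lambda^{-1/2}}(w_k).$$
By induction, $U_k,Z_k\ge0$ and $-Z_k/2\le w_k\le U_k$. The same holds without truncation, and in that case $U_k+Z_k=\lambda^{-1/2}$ for all $k$. The untruncated risk is therefore at most $\mu_1/\lambda+1\le2$.

Let $I_k$ indicate that $\pi>0$ in round $k$. These variables are i.i.d. Bernoulli$(1/4)$. Put $M=4(1+2\rho)$, and take $m$ large enough that $\lambda\le1/16$. We use three facts.

1. Always $Z_{k+1}\ge Z_k/2$ and $|U_{k+1}-U_k|\le1$.
2. If $I_k=0$, then $U_{k+1}=U_k+\min\{1,Z_k/2\}$.
3. If $I_k=1$ and $U_k\ge M$, then $Z_{k+1}\ge4$.

The first two follow directly from the recursion. For the third, $\pi\ge1/m$ gives
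$$Z_k+w_k\ge\frac{\pi U_k}{\pi+2\lambda}\ge\frac{U_k}{1+2\rho}\geq4,$$
and $Z_{k+1}\ge\min\{Z_k+w_k,\lambda^{-1/2}\}$.

Let $n=\lfloor\log_2\lambda^{-1/2}\rfloor$, which tends to infinity with $m$ and is at most $\log_2m$. By Fact 1, $Z_k\ge2$ for $k<n$. Hence $U_n\ge\sum_{k<n}(1-2I_k)$, and this is at least $n/4$ with probability tending to one.

For later rounds, put
$$X_k=(1-I_k)\max\{I_{k-1},I_{k-2}\}-I_k .$$
The three facts show that $U_{k+1}-U_k\ge X_k$ whenever $U_{k-1},U_{k-2}\ge M$. The sequence $(X_k)$ is stationary and 2-dependent, its law does not depend on $m$, and its mean is $5/64>1/16$. By the strong law of large numbers, with probability tending to one,
$$\sum_{j=n}^{k-1}X_j\ge\frac{k-n}{16}-\frac n8\qquad\text{for all }k\ge n .$$

Suppose that both events hold and that $n/8\ge M+2$. Then $U_{n-2},U_{n-1}\ge M$, and induction gives
$$U_k\ge\frac n8+\frac{k-n}{16}\ge\frac k{16}\qquad\text{for all }k\ge n .$$
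Therefore $R_\mu(f_k)\ge\mu_1U_k^2\ge k^2/(1024m)$. □

### 2.4. Proofs of Theorems 3 and 4

Write $u_k=y-f_k$ and $p_k=Pu_k$. Then $R_\mu(f_k)=\|u_k\|^2$ and $Q_k=\langle u_k,p_k\rangle$. Let
$$\hat p_k=x^\top w_k,\qquad q_k=T_C(\hat p_k),\qquad\xi_k=\hat p_k-p_k .$$
Thus $u_{k+1}=u_k-q_k$, and $\xi_k=0$ in the exact version. Both theorems follow from one inequality.

**Lemma 3.** *Let $\tau_k=\kappa+k$ and $\Phi_k=\|u_k\|^2+(\tau_k-1)Q_k$. Then $\Phi_0\le\kappa R_\mu(f')$, and*
$$\Phi_{k+1}\le\Phi_k+(\tau_k-1)\|\xi_k\|^2-2\langle u_{k+1},\xi_k\rangle .$$

*Proof.* The first claim follows from $Q_0\le\|u_0\|^2$. For the second, drop the index $k$, and put
$$\ell=\langle q,\hat p-q\rangle=C\,\|\hat p-q\|_{L^1(\mu)}.$$
Each round changes the residual by at most $C$ at every point, so $|u|\le\tau C$. Hence $\langle u,\hat p-q\rangle\le\tau\ell$. Together with $2\langle u,p\rangle\ge Q$, this gives
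$$\|u_{k+1}\|^2\le\|u\|^2-Q-2\langle u,\xi\rangle+2\tau\ell+\|q\|^2.\tag{6}$$
Since $P\preceq I$ and $\langle p,q\rangle=\|q\|^2+\ell-\langle\xi,q\rangle$, we also have
$$Q_{k+1}\le Q-2\langle p,q\rangle+\|q\|^2=Q-\|q\|^2-2\ell+2\langle\xi,q\rangle.\tag{7}$$
Add $\tau$ times (7) to (6). The terms in $\ell$ cancel, and we obtain
$$\Phi_{k+1}\le\Phi_k+(\tau-1)\big(2\langle\xi,q\rangle-\|q\|^2\big)-2\langle u-q,\xi\rangle .$$
Finally, $\tau\ge1$ and $2\langle\xi,q\rangle-\|q\|^2\le\|\xi\|^2$. □

*Proof of Theorem 3(a).* Lemma 3 with $\xi_k=0$ gives (2). Summing (7) gives $\sum_{j<k}\|q_j\|^2\le Q_0\le\|u_0\|^2$. By the Cauchy–Schwarz inequality, $\|u_k\|\le(1+\sqrt k)\|u_0\|$.

For one round, $\|q_0\|^2\le\langle q_0,p_0\rangle$ gives $\|q_0-p_0/2\|\le\|p_0\|/2$. Also $\|p_0\|^2\le\langle u_0,p_0\rangle$, because $P^2\preceq P$. Therefore
$$\|u_1\|\le\Big\|u_0-\frac{p_0}2\Big\|+\frac{\|p_0\|}2\le\sqrt{\|u_0\|^2-\tfrac34\|p_0\|^2}+\frac{\|p_0\|}2\le\sqrt{\tfrac43}\,\|u_0\|,$$
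where the last step is again Cauchy–Schwarz.

For convergence, (2) gives $\lambda\|w_k\|^2\le Q_k\to0$. Thus truncation is eventually inactive on the whole unit ball. From then on, $w_{k+1}=\lambda(\Sigma+\lambda I)^{-1}w_k$. Since $w_k$ lies in the range of $\Sigma$, it decays geometrically, and $f_k$ converges uniformly. Finally, $\mathbb E[xu_k]=(\Sigma+\lambda I)w_k\to0$. □

*Proof of Theorem 3(b).* Let $x=1$ with probability $1/(n+1)$ and $x=1/n$ otherwise. Let $y=nCx$, $B=nC$ and $f'=0$. Then
$$\Sigma=\frac1n,\qquad\mathbb Ex=\frac2{n+1},\qquad R_\mu(f')=nC^2 .$$
First take $\lambda=0$. Then $w_0=nC$, and
$$w_{j+1}=w_j-n\,\mathbb E[xT_C(w_jx)]\in\big[\max\{0,w_j-2C\},\,w_j\big].$$
The point $1/n$ is never truncated. For $k\ge n$,
$$f_k(1/n)\ge C\sum_{j<n}\max\{0,1-2j/n\}\ge Cn/4 .$$
Its label is $C$, so
$$\frac{R_\mu(f_k)}{R_\mu(f')}\ge\frac{(n-4)^2}{16(n+1)}>\frac n{16}-1 .$$
By continuity, the strict inequality persists for small $\lambda>0$.

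For the constant $4/3$, take $C=1$, $f'=0$ and $\lambda=M^{-3}$. Let $(x,y)=(1,2M)$ with probability $2/M^2$, and $(x,y)=(1/M,-1)$ otherwise. As $M\to\infty$, we have $w_0/M\to1$, so $f_1$ tends to $1$ at both points. Hence $R_\mu(f')\to9$ and $R_\mu(f_1)\to12$. □

*Proof of Theorem 4.* Put $\phi_k=(\mathbb E\Phi_k)^{1/2}$ and $\sigma=2/\sqrt{m\lambda}$. The sample of round $k$ is independent of $f_k$, so Lemma 2 gives $\mathbb E\|\xi_k\|^2\le\sigma^2\phi_k^2$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\phi_{k+1}^2\le\big(1+(\tau_k-1)\sigma^2\big)\phi_k^2+2\sigma\phi_k\phi_{k+1}.$$
Solving for $\phi_{k+1}$ gives
$$\phi_{k+1}\le\Big(\sigma+\sqrt{1+\tau_k\sigma^2}\Big)\phi_k\le e^{\sigma+\tau_k\sigma^2/2}\,\phi_k .$$
Now iterate, square, and use $\sum_{j<k}\tau_j\le k(\kappa+k)$. □

## 3. Conclusions

A truncation that lowers the loss at every point can still make a hypothesis a worse source for later rounds. With exact fits and a fixed level, we have the bound
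$$\sup_kR_\mu(f_k)\le\max\Big\{1,\frac{B+\|f'\|_\infty}{C}\Big\}\,R_\mu(f'),$$
which is optimal up to a constant factor in the worst case. With fresh samples and $m\lambda\ge1$, it holds in expectation, up to a constant, for $\min\{\sqrt{m\lambda},\,m\lambda/\kappa\}$ rounds. It does not extend to all rounds, and resetting the level in each round can make the divergence exponential.

Both counterexamples disappear under a simple change. Pass the untruncated predictor to the next round, and truncate the accumulated correction at level $B+\|f'\|_\infty$ only when reporting a prediction. By (1), the result is never worse than the untruncated sequence.

Two questions remain open. Theorem 1 takes the supremum norm over a four-point input space, and we do not know whether divergence can occur when it is taken over the whole unit ball. We also do not know whether the number of rounds allowed by Theorem 4 is optimal.

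## References

Aghbalou, A. and Staerman, G. Hypothesis transfer learning with surrogate classification losses: Generalization bounds through algorithmic stability. In *International Conference on Machine Learning*, 2023.

Aharoni, R., Duchet, P., and Wajnryb, B. Successive projections on hyperplanes. *Journal of Mathematical Analysis and Applications*, 103, 1984.

Bansal, N. and Gupta, A. Potential-function proofs for gradient methods. *Theory of Computing*, 15, 2019.

Bühlmann, P. and Yu, B. Boosting with the $L_2$ loss: Regression and classification. *Journal of the American Statistical Association*, 98, 2003.

Kim, J., Fu, H., Bartlett, P., Lee, J. D., and Wu, J. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

Koloskova, A., Hendrikx, H., and Stich, S. U. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In *International Conference on Machine Learning*, 2023.

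Kuzborskij, I. and Orabona, F. Stability and hypothesis transfer learning. In *International Conference on Machine Learning*, 2013.

Kuzborskij, I. and Orabona, F. Correction to "Stability and Hypothesis Transfer Learning". Erratum.

Maddison, C. J., Paulin, D., Teh, Y. W., and Doucet, A. Dual space preconditioning for gradient descent. *SIAM Journal on Optimization*, 31, 2021.

Mourtada, J. and Rosasco, L. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360, 2022.

Tsitsiklis, J. N. and Van Roy, B. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

Zhang, T. Leave-one-out bounds for kernel methods. *Neural Computation*, 15, 2003.
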